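# Byzantine-Resilient Q-Learning over Arbitrary Networks: The Optimal Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that sample a common Markov decision process (MDP) and communicate over a graph in which an adversary controls $f$ links. For every connected graph, we characterize the best achievable error in estimating the optimal $Q$-function. With $T$ samples per agent, it is $(1-\gamma)^{-3/2}/\sqrt{N^\star T}$, where $N^\star$ is an effective number of agents defined by the cuts of the graph. The upper bound comes from an epoch-based algorithm, CCQ, whose number of communication rounds is logarithmic in $T$. The lower bound holds for all protocols. The two match up to polylogarithmic factors in the error and in $f$. In particular, most agents on a two-dimensional grid learn as accurately, up to logarithms, as a trusted server would.

## I. Introduction

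When $N$ agents pool their experience of one environment, their error can fall by a factor of $\sqrt N$. In a sparse network, however, most of that experience arrives second-hand. A compromised link can misreport everything behind it, and a few such links can fence off a large region. This raises two questions.

(i) (**Fundamental Limit**) How much of the speedup survives on a given graph?

(ii) (**Achievability**) Can that much be obtained with infrequent communication?

**Related Work.** Without adversaries, Maity, Zhu, Mitra and Heath [1] obtain a linear speedup over networks with polylogarithmic communication. Salgia and Chi [2] obtain the optimal dependence on the horizon using a server. With adversaries and a trusted server, the benchmark for statistical learning is $(1/\sqrt N+f/N)/\sqrt T$ [3]. Robust reinforcement learning in that architecture is studied in [4], [5].

Less is known without a server. Resilient distributed $Q$-learning [6] gives convergence guarantees on sufficiently redundant graphs. The statistical rate in [7] contains an undetermined factor between $1/\sqrt N$ and $1$, so it does not certify a speedup. Robust gossip [8], [9] requires the adversarial weight around each agent to be small relative to the spectral gap. On a large grid with standard weights, this excludes even one attacker. Almost-everywhere transmission [10], [11] lets most agents of suitable expanders exchange data reliably. On a planar grid, though, $f$ links can enclose order $f^2$ agents, and treating those agents as outliers costs $f^2/N$. To our knowledge, the optimal rate on general graphs was unknown even for estimating one mean.

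Our starting point is the central idea of [1]: freeze the iterate, estimate the Bellman operator locally from a fresh batch, and exchange only the resulting backups. In [1] this saves communication. It also makes honest reports *independent, with a common mean*. The reports of $k$ agents then have total fluctuation of order $\sqrt k$, which tells us how much influence each cut of the graph should be allowed.

• **Algorithmic Contribution.** Cut-Clipped $Q$-learning (CCQ) collects backups along several spanning trees and caps each branch at what honest agents could have contributed.

• **Theoretical Contribution.** Theorems 1 and 2 give upper and lower bounds in terms of the same cut quantity, on every graph, with the optimal power of the horizon. Corollary 1 evaluates this quantity for stars, expanders and grids.

Several tools are borrowed. The trees come from Räcke's method [12], [13]. Limiting an attacker's influence by link capacities appears in Sybil-resistant voting [14]. Comparing a boundary with the square root of a volume is the Imry–Ma argument [15]. Our outer loop adapts monotone and truncated variance-reduced value iteration [16], [17], using standard dyadic bookkeeping. The lower bound combines the two-point contamination argument [18] with the hard MDP of [19].

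## II. Notation and Problem Formulation

**Graph Model.** The agents form a known, connected, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ vertices. For $B\subseteq\mathcal V$, let $\partial B$ be the set of links with exactly one end in $B$. Communication is synchronous.

**MDP Model.** The MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, an unknown kernel $P$, and discount factor $\gamma$. Put $H=1/(1-\gamma)$ and $PY(s,a)=\sum_{s'}P(s'|s,a)Y(s')$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$. Each agent may draw $T$ independent next states for every pair $(s,a)$.

**Adversary Model.** The adversary fixes an unknown set $F\subseteq\mathcal E$ with $|F|\le f$, where the integer $f\ge1$ is known. It may alter or drop any message crossing $F$. It knows the MDP, the protocol, and every sample drawn so far, but not future samples.

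**Resilient $Q$-Learning Problem.** Given the MDP and $F$, call agent $v$ *$(\varepsilon,\delta)$-safe* if, against every adversarial strategy on $F$, its output satisfies $\|\widehat Q_v-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

Fix a nonempty set $R\subseteq\mathcal V$ and a tolerance $\eta\in(0,1/2)$. We want all but order $\eta|R|$ agents of $R$ to be safe, for every MDP and every $F$. The choice $R=\{v\}$ asks for a worst-case guarantee for one agent. The choice $R=\mathcal V$ is the almost-everywhere requirement of [10], which suits sparse graphs, where any one agent can be isolated.

**Effective Number of Agents.** For an integer $M\in[1,N]$, write
$$c(k)=\min\{1,\sqrt{k/M}\},\qquad g(k)=\max\{k,\sqrt{Mk}\},$$
so that $c(k)g(k)=k$.

A *plan* is a finite list of pairs $(B_i,k_i)$, with $B_i\subseteq\mathcal V$ and $k_i$ a positive integer. Its *cost at level $M$* is
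$$\sum_i|\partial B_i|\,c(k_i).$$
The plan *blinds $v$ at level $M$* if one can mark at most $k_i$ agents in each $B_i$ not containing $v$, leaving at most $M$ agents of $\mathcal V$ unmarked.

Let $N^\star(f,\eta)$ be the least level $M$ at which some plan of cost at most $f$ blinds more than $\eta|R|$ agents of $R$. This definition allows real $f$. The empty plan shows that $N^\star\le N$.

Informally, seizing $\partial B_i$ with probability about $c(k_i)$ erases what $k_i$ agents behind that cut know about a shift of $1/\sqrt M$ local standard errors. The unmarked agents are too few to detect the shift.

**Remark 1.** A Byzantine agent is modeled by putting all its links in $F$. Conversely, control of one endpoint simulates control of a link. Thus, for $b$ Byzantine agents and maximum degree $d$, our upper bound applies with $f=db$. Our lower bound applies with $f=b$, after removing at most $b$ corrupted agents from the count of unsafe ones.

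## III. Cut-Clipped Q-Learning

Each $v\in R$ runs its own session as *root*, so the agents never need to agree on an iterate. Sessions run in parallel and share samples.

Let $K=2^m$ be the smallest power of two that is at least $\max\{4,H\ln(NT)\}$. Set
$$n=\lfloor T/(Km)\rfloor,\qquad \Lambda=\ln(2SAKN^5/\delta).$$
Let $\ell(t)$ denote the largest power of two dividing $t$.

> **Algorithm 1: CCQ, session of root $v$**
>
> Initialize $V_0\equiv H$ and $Q_0=r+\gamma H$. For $t=1,\dots,K$:
>
> 1. **Freeze.** Let $V_t(s)$ be the point of $[\max\{V_{t-1}(s)-1,0\},\,V_{t-1}(s)]$ nearest to $\max_aQ_{t-1}(s,a)$. Put $Y_t=V_{t-\ell(t)}-V_t$.
> 2. **Estimate** local operators by Module 1.
> 3. **Aggregate** by Module 2, obtaining an estimate $\mu_t$ of $PY_t$.
> 4. **Update** $Q_t=Q_{t-\ell(t)}-\gamma\mu_t$.
>
> Output $Q_K$.

Whatever the adversary does, $0\le V_t\le H$ and $0\le Y_t\le\ell(t)$.

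**Offline Design (Trees and Committees).** We use the spanning-tree form of Räcke's theorem, given by Andersen and Feige.

**Fact 1** ([12], [13]). *There are spanning trees $\mathcal T_j$ of $\mathcal G$ and a probability vector $\lambda$ such that every link $e$ satisfies*
$$\sum_{j:\,e\in\mathcal T_j}\lambda_j|\partial B_{j,e}|\le\beta,\qquad \beta=O(\log^2N).\tag{1}$$
*Here $B_{j,e}$ is either component of $\mathcal T_j-e$, and the boundary is taken in $\mathcal G$.*

Taking a basic solution of the corresponding linear program, at most $|\mathcal E|$ trees are needed. Write $B^v_{j,e}$ for the component not containing $v$, and call it a *branch*. Set
$$L=96\beta(1+\log_2N)\ln(4N^2),\qquad M=\max\{1,\ N^\star(Lf/\eta,\eta)-1\}.$$

A *committee* for $v$ is a set $U\subseteq\mathcal V\setminus\{v\}$ with $|U|\ge M$. Its *exposure* to link $e$ is
$$a_e(v,U)=\frac1{|U|}\sum_{j:\,e\in\mathcal T_j}\lambda_j\,g(|B^v_{j,e}\cap U|).$$
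Choose committee weights $\pi_v(U)\ge0$, with total mass $\|\pi_v\|\le1$ for each $v$, such that
$$\sum_{v\in R}\Big[1-\|\pi_v\|+6f\sum_U\pi_v(U)a_e(v,U)\Big]\le2\eta|R|\quad\text{for all }e\in\mathcal E.\tag{2}$$
Lemma 1 shows that this is possible when $N^\star(Lf/\eta,\eta)\ge2$. We take a basic solution, which has at most $|\mathcal E|+N$ nonzero weights.

**Module 1 (Local Operator Estimation).** After $Y_t$ is fixed, each agent $u$ draws $n\ell(t)$ new samples per pair and forms their empirical kernel $\widehat P_u$. Over all epochs this uses $n(Km/2+K)\le T$ samples per pair.

The root sends $Y_t$ down every tree. On each tree, every agent applies $\widehat P_u$ to the query it received there, and the answers are relayed to the root. Missing messages are read as zero.

Fix a pair $(s,a)$. Let $X_u=\widehat P_uY_t(s,a)$, and let $X_u^j$ be the report for $u$ received on tree $j$. Then $X_u^j=X_u$ whenever the tree path from $u$ to $v$ avoids $F$.

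**Module 2 (Clipped Aggregation).** From its own batch, the root computes the unbiased sample variance $\widehat\sigma^2$ of $Y_t(s')$. It sets
$$\rho=\widehat\sigma\sqrt{\frac{2\Lambda}{n\ell(t)}}+\frac{4\Lambda}{n},\qquad w=\frac{\rho}{\sqrt M}.$$

Fix a tree $j$ rooted at $v$, a committee $U$, and a threshold $q$. Let $k_u$ count the members of $U$ among $u$ and its descendants. Starting from the leaves, the root computes, for $u\ne v$,
$$z_u=\operatorname{clip}_{3wg(k_u)}\Big(\mathbf 1\{u\in U\}(X^j_u-q)+\sum_{u'\text{ child of }u}z_{u'}\Big),$$
where $\operatorname{clip}_\tau$ is projection onto $[-\tau,\tau]$. It then forms
$$Z_{j,U}(q)=\frac1{|U|}\sum_{u\text{ child of }v}z_u,\qquad Z(q)=\sum_{U,j}\pi_v(U)\lambda_jZ_{j,U}(q).$$

Among the thresholds $q\in X_v+w\mathbb Z$ with $|q-X_v|\le\rho+3w$, the root takes the largest with $Z(q)>0$ and sets $\mu_t(s,a)=q-2w$. If there is none, it sets $\mu_t(s,a)=0$.

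In the remaining case $N^\star(Lf/\eta,\eta)=1$, the root works alone and sets $\mu_t(s,a)=X_v-\rho$.

## IV. Main Results

**Theorem 1.** *Let $\delta\in(0,1)$ and $T\ge2Km$. For every MDP and every $F$ with $|F|\le f$, all but at most $2\eta|R|$ agents of $R$ are $(\varepsilon,\delta)$-safe under CCQ, where*
$$\varepsilon=O\!\left(\frac{(Km)^{3/2}\Lambda}{\sqrt{T\,N^\star(Lf/\eta,\eta)}}\right)=\tilde O\!\left(\frac{1}{(1-\gamma)^{3/2}\sqrt{T\,N^\star(Lf/\eta,\eta)}}\right)$$
*and $L=O(\log^4N)$.*

**Theorem 2.** *Let $S\ge2$, $\gamma\ge1/2$ and $T\ge H$. For every protocol, even one with unlimited communication, there are an MDP and a set $F$ with $|F|\le f$ for which more than $\eta|R|/7$ agents of $R$ are not $(\varepsilon,1/8)$-safe, where*
$$\varepsilon=\frac{1}{65\,(1-\gamma)^{3/2}\sqrt{T\,N^\star(f/4,\eta)}}.$$

Both proofs are in Section VII. Three comments are useful first.

• **Tightness.** For constant $\eta$, the bounds differ by logarithms in the error, a factor $O(\log^4N)$ in the budget, and a constant in the fraction of exceptional agents. Near a budget at which $N^\star$ jumps, they locate the jump only to within that factor. For Byzantine agents, Remark 1 adds a factor of the maximum degree. We therefore do not claim a characterization for Byzantine agents on dense graphs.

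• **Horizon and Burn-In.** Resilience does not worsen the single-agent minimax power $(1-\gamma)^{-3/2}$ [19]. The fault-free bound in [1] has power $(1-\gamma)^{-5/2}$. CCQ needs only $T=\tilde\Omega(H)$ samples per agent.

• **Communication.** CCQ uses at most $2NK=O(NH\log(NT))$ rounds, with messages of $\mathrm{poly}(N)\cdot SA$ numbers. We have not optimized this polynomial or the cost of the offline design.

## V. Rates on Specific Networks

**Corollary 1.** *Fix $\eta$, and let $1\le f\le N$. Consider any of the following:*

*(a) a star, with $R$ its center;*

*(b) a bounded-degree expander, with $R=\mathcal V$;*

*(c) a grid of fixed dimension $D\ge2$ whose side is a power of two, with $R=\mathcal V$.*

*Then $N^\star(f,\eta)=\Theta(\min\{N,(N/f)^2\})$. The errors in Theorems 1 and 2 are both*
$$\tilde\Theta\!\left(\frac1{(1-\gamma)^{3/2}\sqrt T}\Big(\frac1{\sqrt N}+\frac fN\Big)\right).$$

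Case (a) is a trusted server with $f$ Byzantine clients. A planar grid matches it despite having degree four and spectral gap of order $1/N$. In particular, the grid retains a linear speedup, up to logarithms, for $f=O(\sqrt N)$.

Other topologies do impose a penalty. Take a degree-$d$ expander on $N/k$ hubs, and attach a path of $k-1$ agents to each hub. The plan listing each hub together with its path blinds everyone and costs at most $dN/\sqrt{kM}$. For $f\le N/k$, Theorem 2 then gives a lower bound with $f\sqrt k/N$ in place of $f/N$.

## VI. Resilient Q-Learning over Time-Varying Networks

Suppose only some links of $\mathcal G$ are available at each step, on a fixed schedule in which every link appears at least once in any $\tau$ consecutive steps. Allowing $\tau$ steps per hop reproduces the static execution. Theorem 1 therefore holds with $\tau$ times as many rounds. Theorem 2 also holds, since any protocol for this model can be simulated on $\mathcal G$.

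## VII. Analysis

We treat the graph, the aggregation step and the Bellman recursion in turn. The first lemma shows that the only obstacle to good committees is a cheap plan.

**Lemma 1 (Existence of Committees).** *If $1\le M<N^\star(Lf/\eta,\eta)$, then (2) is feasible.*

*Proof.* By the minimax theorem, it suffices to satisfy the $p$-average of (2) for each probability vector $p$ on $\mathcal E$.

Fix $p$ and put $\alpha=\eta/(6f)$. Call $v\in R$ *exposed* if $\sum_ep_ea_e(v,U)>\alpha$ for every committee $U$. An exposed agent can take $\pi_v=0$ and contribute $1$ to the average. Any other agent can put unit mass on one committee and contribute at most $\eta$.

It remains to show that at most $\eta|R|$ agents are exposed. Assume there is at least one. We construct a plan of cost at most $Lf/\eta$ that blinds them all at level $M$.

Create an *item* $(B,k)$ for each tree $j$, link $e\in\mathcal T_j$, component $B$ of $\mathcal T_j-e$, and power of two $k\in[1,N]$. Give it weight $y=\lambda_jp_e/c(k)$, and let $W$ be the total weight. By (1),
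$$\sum_{\text{items}}y\,|\partial B|\,c(k)\le2\beta(1+\log_2N).\tag{3}$$

Let $v$ be exposed and let $U$ be any committee for $v$. For each $(j,e)$ with $k^*=|B^v_{j,e}\cap U|\ge1$, consider the item with that branch and with $k^*/2<k\le k^*$. It satisfies
$$y\min\{k,k^*\}=\lambda_jp_eg(k)\ge\lambda_jp_eg(k^*)/2.$$
Summing over $(j,e)$ gives
$$\sum_{\text{items}:\,v\notin B}y\min\{k,|B\cap U|\}\ge\alpha|U|/2.\tag{4}$$
Since $M\le N-1$, a committee exists, so (4) implies $W\ge\alpha/2$.

Form a plan by drawing
$$\nu=\big\lceil(2W/\alpha)\ln(4N^2)\big\rceil\le(4W/\alpha)\ln(4N^2)$$
items independently, with probabilities $y/W$. By (3), its expected cost is at most $Lf/(2\eta)$.

For an exposed $v$, start from $U_0=\mathcal V\setminus\{v\}$ and process the items in order. When $v\notin B$, mark and remove $\min\{k,|B\cap U_i|\}$ members of $B\cap U_i$. Put $\xi_i=|U_i|\mathbf 1\{|U_i|\ge M\}$. Inequality (4) gives
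$$\mathbb E\xi_{i+1}\le\Big(1-\frac{\alpha}{2W}\Big)\mathbb E\xi_i.$$
Hence $\Pr(|U_\nu|\ge M)\le\mathbb E\xi_\nu\le1/(4N)$. If $|U_\nu|<M$, then at most $M$ agents are unmarked, counting $v$, so $v$ is blinded.

With probability at least $3/4$, all exposed agents are blinded. With probability at least $1/2$, the cost is at most $Lf/\eta$. Some plan has both properties. Since $M<N^\star(Lf/\eta,\eta)$, that plan blinds at most $\eta|R|$ agents of $R$. ∎

Call $v$ *protected from $F$* if
$$6\sum_U\pi_v(U)\sum_{e\in F}a_e(v,U)<\|\pi_v\|.\tag{5}$$
When roots work alone, call every root protected.

**Lemma 2 (Bounding Aggregation Error).** *At most $2\eta|R|$ agents of $R$ are unprotected. In the session of a protected root, against any strategy, with probability at least $1-\delta$,*
$$0\le PY_t(s,a)-\mu_t(s,a)\le\frac5{\sqrt M}\left(\sigma_t(s,a)\sqrt{\frac{2\Lambda}{n\ell(t)}}+\frac{7\Lambda}n\right)\tag{6}$$
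*for all $t,s,a$. Here $\sigma_t^2(s,a)$ is the variance of $Y_t$ under $P(\cdot|s,a)$.*

*Proof.* Pad $F$ to a list of exactly $f$ links, allowing repetitions, and average (2) over this list. Since exposures are nonnegative,
$$\sum_{v\in R}\Big[1-\|\pi_v\|+6\sum_U\pi_v(U)\sum_{e\in F}a_e(v,U)\Big]\le2\eta|R|.$$
Every bracket is nonnegative, and it is at least $1$ for an unprotected agent. This proves the first claim.

**Sampling error.** Fix $t,s,a$, and abbreviate $\ell=\ell(t)$, $\sigma=\sigma_t(s,a)$ and $\theta=PY_t(s,a)$. Condition on everything before batch $t$. This fixes $Y_t$, and the batch remains independent of it.

For any fixed set $C$ of agents, Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_{u\in C}(X_u-\theta)\Big|\le\rho_0\sqrt{|C|},\qquad\rho_0=\sigma\sqrt{\frac{2\Lambda}{n\ell}}+\frac\Lambda n.\tag{7}$$

For $n'\ge2$ i.i.d. variables in $[0,\ell]$, the sample standard deviation is within $\ell\sqrt{2\Lambda/(n'-1)}$ of the true one with probability at least $1-2e^{-\Lambda}$ [20, Theorem 10]. Taking $n'=n\ell$ gives $|\widehat\sigma-\sigma|\le2\sqrt{\ell\Lambda/n}$, and therefore
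$$\rho_0\le\rho\le\sigma\sqrt{\frac{2\Lambda}{n\ell}}+\frac{7\Lambda}n.\tag{8}$$

We require (8), and we require (7) for $\{v\}$, for each committee in use, and for each intersection of such a committee with a branch. These are at most $N^5$ events per triple $(t,s,a)$. All hold simultaneously with probability at least $1-\delta$. The rest of the proof is deterministic.

A root working alone has $\theta-2\rho\le\mu_t(s,a)\le\theta$, which gives (6). Consider the other case.

**The fault-free test.** Let $Z^\circ(q)$ be the statistic computed from the true values $X_u$. It is nonincreasing in $q$, because clipping is monotone.

At $q=\theta\pm2w$, a branch containing $k$ committee members has an unclipped sum of magnitude at most
$$\rho\sqrt k+2wk=w\sqrt{Mk}+2wk\le3wg(k).$$
By induction from the leaves, no clipping is active at these two thresholds. Each committee average is within $\rho/\sqrt{|U|}\le w$ of $\theta$. Consequently,
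$$Z^\circ(q)\ge w\|\pi_v\|\ \text{ if }q\le\theta-2w,\qquad Z^\circ(q)\le-w\|\pi_v\|\ \text{ if }q\ge\theta+2w.$$

**The effect of faults.** In tree $j$, consider the faulty links with no other faulty link between them and the root. All reports from outside their branches are correct. The clipped sum of such a branch changes by at most $6wg(|B^v_{j,e}\cap U|)$. Clipping is $1$-Lipschitz, so these changes at most add on the way to the root. By (5),
$$|Z(q)-Z^\circ(q)|\le6w\sum_U\pi_v(U)\sum_{e\in F}a_e(v,U)<w\|\pi_v\|.$$

Thus $Z(q)>0$ for $q\le\theta-2w$, and $Z(q)<0$ for $q\ge\theta+2w$. Since $|X_v-\theta|\le\rho$, one of the tested thresholds lies in $(\theta-3w,\theta-2w]$. The selected threshold therefore lies in $(\theta-3w,\theta+2w)$. Hence $0\le\theta-\mu_t(s,a)\le5w$, and (8) gives (6). ∎

The adversary can choose the errors within (6), so we cannot rely on cancellation between epochs. The next lemma uses only their sizes.

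**Lemma 3 (Bounding Propagated Error).** *If (6) holds for all $t,s,a$, then*
$$\|Q_K-Q^*\|_\infty\le\gamma^KH+\frac{40Km\Lambda}{\sqrt{Mn}}.$$

*Proof.* Let $\mathcal D(t)=\{i\ge1:i\le t<i+\ell(i)\}$. Then $\mathcal D(0)=\emptyset$ and $\mathcal D(t)=\{t\}\cup\mathcal D(t-\ell(t))$. It follows that $V_0-V_t=\sum_{i\in\mathcal D(t)}Y_i$, and that
$$E_t:=Q_t-r-\gamma PV_t=\gamma\sum_{i\in\mathcal D(t)}(PY_i-\mu_i)\ge0.$$

**Monotonicity.** We claim that $V_t(s)\ge(r+\gamma PV_t)(s,a)$ for all $s,a$. This holds at $t=0$. If it holds at $t$, then
$$V_{t+1}(s)\ge\min\{V_t(s),\max_{a'}Q_t(s,a')\}\ge(r+\gamma PV_t)(s,a)\ge(r+\gamma PV_{t+1})(s,a).$$
The claim implies $V^*\le V_t\le H$ and $Q_t\ge Q^*\ge0$. Since $(1-\gamma)PV_t\le1$, it also gives $PV_t(s,a)\le V_t(s)+1$.

**Recursion.** Put $G_t=V_t-V^*\in[0,H]$. For each state $s$, one of two cases holds. We use them to define a stochastic matrix $\Pi_t$.

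- If $V_{t+1}(s)\le Q_t(s,a)$ for some $a$, then $G_{t+1}(s)\le\gamma PG_t(s,a)+E_t(s,a)$. Let row $s$ of $\Pi_t$ be $P(\cdot|s,a)$.
- Otherwise $V_{t+1}(s)=V_t(s)-1$, so $G_{t+1}(s)\le\gamma G_t(s)$. Let row $s$ be the point mass at $s$.

In both cases $\Pi_tV_i\le V_i+1$ for every $i$. Moreover, by (6), entrywise,
$$G_{t+1}\le\gamma\Pi_tG_t+\frac5{\sqrt M}\sum_{i\in\mathcal D(t)}\left(\sqrt{\frac{2\Lambda\operatorname{Var}_{\Pi_t}(Y_i)}{n\ell(i)}}+\frac{7\Lambda}n\right).\tag{9}$$

Regard all iterates as fixed. To unroll (9), start an auxiliary chain at any state $s_K$, and draw $s_t\sim\Pi_t(s_{t+1},\cdot)$ for $t=K-1,\dots,0$. Expectations below refer to this chain.

**Total variance.** Put $\zeta_t=\mathbb EV_t(s_t)+2t$. Since $\Pi_tV_t\le V_t+1\le V_{t+1}+2$, the sequence $\zeta_t$ is nondecreasing. Also $\zeta_K-\zeta_0\le2K$.

Fix $1\le i<K$, and write $\ell=\ell(i)$, $Y=Y_i$ and $V'=V_{i-\ell}$. We have $Y-\Pi_tY\le V'-\Pi_tV'+1$, and the right side is nonnegative. Using $0\le Y\le\ell$,
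$$\begin{aligned}\operatorname{Var}_{\Pi_t}(Y)&\le\Pi_t(Y^2)-Y^2+2Y(Y-\Pi_tY)\\&\le\Pi_t(Y^2)-Y^2+2\ell(V'-\Pi_tV'+1).\end{aligned}$$
Evaluate this at $s_{t+1}$, take expectations, and sum over $i\le t<i+\ell$. Both differences telescope. Because $V_i\le V'\le V_{i+\ell}+2\ell$,
$$\mathbb EV'(s_{i+\ell})-\mathbb EV'(s_i)\le\zeta_{i+\ell}-\zeta_i.$$
Therefore
$$\sum_{t=i}^{i+\ell-1}\frac{\mathbb E\operatorname{Var}_{\Pi_t}(Y_i)(s_{t+1})}{\ell}\le3\ell+2(\zeta_{i+\ell}-\zeta_i).\tag{10}$$

For each of the $m$ possible values of $\ell$, there are $K/(2\ell)$ such windows, and they are disjoint. The sum of (10) over all $i<K$ is thus at most $6Km$.

There are $Km/2$ pairs $(t,i)$ with $t<K$ and $i\in\mathcal D(t)$. Unrolling (9) and applying the Cauchy–Schwarz inequality gives
$$\|G_K\|_\infty\le\gamma^KH+\frac{5Km}{\sqrt M}\left(\sqrt{\frac{6\Lambda}n}+\frac{7\Lambda}{2n}\right)\le\gamma^KH+\frac{30Km\Lambda}{\sqrt{Mn}}.$$

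Finally, $Q_K-Q^*=\gamma PG_K+E_K$. Since $\mathcal D(K)=\{K\}$ and $\sigma_K\le K$, inequality (6) gives $E_K\le10Km\Lambda/\sqrt{Mn}$. ∎

*Proof of Theorem 1.* Lemma 1 shows that the algorithm is well defined. Apply Lemmas 2 and 3 to each protected root. The bound follows from
$$\gamma^K\le\frac1{NT},\qquad n\ge\frac{T}{2Km},\qquad M\ge\frac12N^\star(Lf/\eta,\eta).\qquad∎$$

*Proof of Theorem 2.* Let $M=N^\star(f/4,\eta)$. Take a plan $(B_i,k_i)$ of cost at most $f/4$ that blinds a set $R'\subseteq R$ at level $M$, with $|R'|>\eta|R|$.

**Two MDPs.** Put $\Delta=\frac14\sqrt{H/(MT)}\le\frac14$. In instance $\omega\in\{0,1\}$, one distinguished pair $(s,a)$ has reward $1$. It leads to an absorbing state with probability $q_\omega=(1-\omega\Delta)/H$, and otherwise returns to $s$. Every other pair has reward $0$ and leads to the absorbing state.

Then $Q^*(s,a)=1/(1-\gamma+\gamma q_\omega)$. Both denominators are at most $2/H$, so the two values differ by at least $\gamma\Delta H/4\ge\Delta H/8>2\varepsilon$.

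The Kullback–Leibler divergence per sample is at most
$$\frac{(q_0-q_1)^2}{q_0(1-q_0)}\le\frac{2\Delta^2}H.$$
By Pinsker's inequality, the laws $P^k_0,P^k_1$ of the complete data of $k$ agents satisfy
$$\mathrm{TV}(P_0^k,P_1^k)\le\tfrac14\sqrt{k/M}.\tag{11}$$

**The attack.** Activate each index $i$ independently with probability $p_i=c(k_i)/2$. Let $F$ be the union of $\partial B_i$ over active indices. Then $\mathbb E|F|\le f/8$, so $\Pr(|F|>f)\le1/8$. We enforce the budget at the end of the proof.

Fix $v\in R'$. Choose disjoint marked sets $C_i\subseteq B_i$, for the indices with $v\notin B_i$, that witness its blinding. By (11), the two data laws of $C_i$ have total variation distance at most $p_i/(1-p_i)$. For $k_i\ge M$ this holds because the ratio equals $1$.

The measure $(1-p_i)\max\{P_0^{|C_i|},P_1^{|C_i|}\}$ therefore has mass at most one. Extending it to a probability measure yields laws $P'_{i,0},P'_{i,1}$ with
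$$(1-p_i)P_0^{|C_i|}+p_iP'_{i,0}=(1-p_i)P_1^{|C_i|}+p_iP'_{i,1}.\tag{12}$$

Let $B$ be the union of the active sets $B_i$ not containing $v$. Then $v\notin B$ and $\partial B\subseteq F$. The adversary replaces all messages leaving $B$ by those of simulated agents that follow the protocol. Each active $C_i$ receives simulated data from $P'_{i,\omega}$. The other simulated agents receive independent data from the true MDP.

Averaged over the activations, the view of $v$ is that of a fault-free execution in which the sets $C_i$ hold independent data with the laws (12). These laws do not depend on $\omega$. At most $M$ agents remain, so by (11) the two views are within total variation distance $1/4$. The two probabilities that $v$ errs by more than $\varepsilon$ thus sum to at least $3/4$.

**Fixing the instance and the links.** Let $\phi_v(\omega,F)$ be the supremum of this error probability over strategies on $F$. With $\omega$ uniform, we have shown $\mathbb E\phi_v\ge3/8$. Hence
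$$\mathbb E\big[\phi_v\mathbf 1\{|F|\le f\}\big]\ge1/4.$$
The law of $F$ does not depend on $v$. So for some fixed $(\omega,F)$ with $|F|\le f$, the average of $\phi_v$ over $R'$ is at least $1/4$. At least one seventh of $R'$ then has $\phi_v>1/8$. ∎

The last lemma evaluates $N^\star$ from an isoperimetric inequality.

**Lemma 4 (Bounding the Number of Blinded Agents).** *Fix $M$ and $\kappa>0$. Suppose $\mathcal V$ is partitioned into parts of size at least $2M$. Suppose also that splitting any part, with $b$ agents on the smaller side, cuts at least $\kappa g(b)$ links inside that part. Then a plan of cost $f$ blinds at most $2f/\kappa$ agents at level $M$.*

*Proof.* If $v$ is blinded and lies in part $C$, then
$$\sum_{i:\,v\notin B_i}\min\{k_i,|B_i\cap C|\}\ge|C|-M\ge|C|/2.$$
Multiply by $2/|C|$ and sum over the blinded agents. With $b_{i,C}=\min\{|B_i\cap C|,|C\setminus B_i|\}$, their number is at most
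$$2\sum_{i,C}\min\{k_i,|B_i\cap C|\}\frac{|C\setminus B_i|}{|C|}\le2\sum_{i,C}\min\{k_i,b_{i,C}\}.$$
Now $\min\{k,b\}\le c(k)g(b)$, since the right side is at least $b$ when $k\ge M$ and at least $\sqrt{kb}$ otherwise. Also $\sum_Cg(b_{i,C})\le|\partial B_i|/\kappa$. Combining these inequalities proves the claim. ∎

*Proof of Corollary 1.* The plan consisting of all pairs $(\{u\},1)$ blinds everyone and costs $2|\mathcal E|/\sqrt M=O(N/\sqrt M)$. This bounds $N^\star$ from above.

For the reverse bound, let $M\le N/2$. We show that blinding more than $\eta|R|$ agents of $R$ costs $\Omega(N/\sqrt M)$.

(a) A set $B$ of leaves has $|\partial B|=|B|$, and $c(k)\ge1/\sqrt M$. Blinding the center therefore costs at least $(N-M)/\sqrt M$.

(b) If the edge expansion is $h$, apply Lemma 4 with one part. Since $g(b)\le b\sqrt M$, we may take $\kappa=h/\sqrt M$.

(c) Partition the grid into the smallest dyadic cubes containing at least $2M$ agents. In such a cube, the smaller side of any split has $b\le2^DM$ agents, so $g(b)\le2^{D/2}\sqrt{Mb}$. By the edge-isoperimetric inequality for grids [21], the split cuts at least $b^{1-1/D}\ge\sqrt b$ links. Lemma 4 applies with $\kappa=2^{-D/2}/\sqrt M$.

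The lower bounds on $N^\star$ hold for every budget, including $Lf/\eta$. Substituting into Theorems 1 and 2 completes the proof. ∎

## VIII. Conclusion

We determined, up to polylogarithmic factors in the error and the fault budget, how much collaboration helps $Q$-learning on any network with adversarial links. The answer depends on how the boundary of a group compares with the square root of its size. Two questions remain open: attaining this rate without knowing the graph, and removing the degree factor for Byzantine agents on dense graphs.

## References

[1] S. Maity, F. Zhu, A. Mitra, R. W. Heath Jr., "Variance-reduced Q-learning over static and time-varying networks," arXiv:2607.21876, 2026.

[2] S. Salgia, Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," NeurIPS, 2024.

[3] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," ICML, 2018.

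[4] Y. Chen, X. Zhang, K. Zhang, M. Wang, X. Zhu, "Byzantine-robust online and offline distributed reinforcement learning," AISTATS, 2023.

[5] S. Maity, A. Mitra, "Robust federated Q-learning with almost no communication," arXiv:2609.20174, 2026.

[6] Y. Xie, S. Mou, S. Sundaram, "Communication-efficient and resilient distributed Q-learning," IEEE Trans. Neural Netw. Learn. Syst., 2024.

[7] C. Fang, Z. Yang, W. U. Bajwa, "BRIDGE: Byzantine-resilient decentralized gradient descent," IEEE Trans. Signal Inf. Process. Netw., 2022.

[8] L. He, S. P. Karimireddy, M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[9] R. Gaucher, A. Dieuleveut, H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," ICML, 2025.

[10] C. Dwork, D. Peleg, N. Pippenger, E. Upfal, "Fault tolerance in networks of bounded degree," SIAM J. Comput., 1988.

[11] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," Inf. Comput., 1994.

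[12] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," STOC, 2008.

[13] R. Andersen, U. Feige, "Interchanging distance and capacity in probabilistic mappings," arXiv:0907.3631, 2009. The bound uses I. Abraham, Y. Bartal, O. Neiman, "Nearly tight low stretch spanning trees," FOCS, 2008.

[14] N. Tran, B. Min, J. Li, L. Subramanian, "Sybil-resilient online content voting," NSDI, 2009.

[15] Y. Imry, S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," Phys. Rev. Lett., 1975.

[16] A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye, "Near-optimal time and sample complexities for solving Markov decision processes with a generative model," NeurIPS, 2018.

[17] Y. Jin, I. Karmarkar, A. Sidford, J. Wang, "Truncated variance reduced value iteration," NeurIPS, 2024.

[18] M. Chen, C. Gao, Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," Ann. Statist., 2018.

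[19] M. G. Azar, R. Munos, H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," Mach. Learn., 2013.

[20] A. Maurer, M. Pontil, "Empirical Bernstein bounds and sample variance penalization," COLT, 2009.

[21] B. Bollobás, I. Leader, "Edge-isoperimetric inequalities in the grid," Combinatorica, 1991.
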